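# Faster Agnostic PAC-Learning with Two-Level Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm T2 of Auer, Holte and Maass finds an optimal 2-level decision tree for $m$ items with $n$ attributes, and up to $K$ intervals per node on the second level, in $O(K^2n^2m\log m)$ steps. We improve this bound for every fixed number of classes. Once each attribute has been sorted, an exactly optimal tree can be found in $O((K\log K)^{3/2}\,n^2m\sqrt{\log m})$ expected steps.

For agnostic PAC-learning with excess error $\varepsilon$ we obtain a polynomial gain even for constant $K$ and two classes. Where T2 spends at least $n^2/\varepsilon^2$ steps, our learner spends $n^{2+o(1)}/\varepsilon$ if $1/\varepsilon\le n^{0.32}$. For arbitrary $n$ and $\varepsilon$ it saves a factor $\min(n,1/\varepsilon)^{0.62}$, up to logarithms.

Finally, we show that under the Strong Exponential Time Hypothesis the exponents in $n^2m$ and in $n^2/\varepsilon$ are optimal. With three classes a further factor $K^{1-o(1)}$ is unavoidable.

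## 1 INTRODUCTION

Shallow decision trees are one of the few practically useful hypothesis classes for which agnostic PAC-learning is computationally feasible. The basic result is due to Auer, Holte and Maass [AHM95], whose algorithm T2 minimizes the training error over 2-level trees in $O(K^2n^2m\log m)$ steps. This article asks which parts of that bound are necessary.

An *item* consists of $n$ attribute values and a class from $\{1,\dots,p\}$. An attribute is *continuous*, or *categorical* with at most $b$ values, and any value may be `missing`. As in [AHM95], $p$ and $b$ are constants. For a distribution $D$ over items, $Err_D[T]$ is the probability that the tree $T$ misclassifies a random item. An *agnostic PAC-learning algorithm* ([Hau92], [KSS92]) receives items from an arbitrary $D$. With probability at least $1-\delta$ it must output a tree from the hypothesis class whose error is within $\varepsilon$ of the least error in that class. For our class this requires $\Omega(K/\varepsilon^2)$ items [DL95], so the learning time of T2 is $K^3n^2/\varepsilon^2$ up to logarithms.

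Later work on optimal trees with continuous attributes has concentrated on branch-and-bound (see e.g. [MMW22], [BLD25], [LBD26]). These methods are fast in practice, but the depth-2 routine of [LBD26], for example, takes $O(n^2m^2)$ steps in the worst case. We know of no published worst-case improvement of T2.

The factor $K^2$ in T2 is the cost of a $(\max,+)$-convolution. For two classes a standard concavity argument reduces this cost to $O(K)$, so the exponent of $K$ is at issue only for $p\ge3$. General $(\max,+)$-convolution has recently become subquadratic through new algorithms for 3SUM ([AV26], [Sub26]), but the exponents known to us exceed $1.9$. The exponent $3/2$ is known for monotone arrays with entries of size $O(K)$ [CDXZ22], whereas the entries in T2 can be as large as $m$.

In this article we present an exact algorithm T2E and a learning algorithm T2S, both for the full hypothesis class of T2. In the following table the exact bounds omit $O(nm\log m)$ steps for sorting. The learning bounds omit factors $n^{o(1)}$, and assume constant $\delta$ and $K/\varepsilon\le n^{0.32}$.

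| | T2 | this article | conditional lower bound, $p\ge3$ |
|---|---|---|---|
| optimal tree | $K^2n^2m\log m$ | $(K\log K)^{3/2}n^2m\sqrt{\log m}$ | $(Kn^2m)^{1-o(1)}$ |
| learning | $K^3n^2/\varepsilon^2$ | $K^{3/2}n^2/\varepsilon$ | $(Kn^2/\varepsilon)^{1-o(1)}$ |

For constant $K$ the lower bounds also hold with two classes. In that case the time that T2S spends per pair of attributes is only about the *square root* of the sample size.

We count steps on a RAM with uniform cost and words of logarithmic length. Real attribute values are only compared. Logarithms are to base 2, and $\tilde O$ hides factors polylogarithmic in $n,m,K,1/\varepsilon,1/\delta$. We write $\mathrm{MM}(n,N)\ge n^2+nN$ for the time needed to multiply an $n\times\lceil N\rceil$ by a $\lceil N\rceil\times n$ integer matrix with entries of absolute value at most 2. The square exponent of matrix multiplication is below $2.38$ and the dual exponent exceeds $0.321$ [VXXZ24]. Hence

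$$\mathrm{MM}(n,N)=O\!\left(\frac{n^2N}{\min(n,N)^{0.62}}\right),\qquad \mathrm{MM}(n,N)=n^{2+o(1)}\ \text{ for }N=O(n^{0.32}).\tag{1}$$

Any better bound on MM can be substituted into our results.

## 2 THE EXACT ALGORITHM T2E

In this section we recall the hypothesis class and the recursion on which T2 is based. We then give two faster ways of evaluating the recursion, and collect the resulting bounds in Theorem 1. We assume $2\le K\le m$.

The root of a tree in TREE$(2,n,p,K)$ queries an attribute $\beta$. It branches on the values of $\beta$ if $\beta$ is categorical, and on two complementary intervals if $\beta$ is continuous. A child of the root is a leaf, or it queries an attribute $\alpha$ in the same way, except that it may use up to $K$ intervals. Every query has an extra edge for `missing`, and every leaf carries a class.

We sort each attribute and replace its values by ranks $0,1,\dots$, giving `missing` the last rank. A *branch* of $\beta$ is the set $J$ of ranks on an edge that leaves a root querying $\beta$. Thus $J$ is a single rank, or a prefix or suffix of the non-missing ranks. Let $V(\alpha,\beta,J)$ be the largest number of items of the given list $L$ in branch $J$ that a node querying $\alpha$ can classify correctly. Such a node can imitate a leaf. An optimal tree is therefore obtained by maximizing

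$$\sum_{J}\ \max_\alpha V(\alpha,\beta,J)\tag{2}$$

over the $O(nm)$ possible root queries, where $J$ runs over the $O(1)$ branches of the query. Given the values $V$, this takes $O(n^2m)$ steps. The intervals and classes at the chosen nodes are then recovered in $O(Km)$ steps by dynamic programming over triples (rank, number of intervals used, current class).

The values $V$ come from the following *sweep problem of size $M$*, where $M$ is a power of 2. We are given a sequence of $M$ items, each with a class and a position in $\{0,\dots,M-1\}$. A *labelling* assigns a class to each position, and a *change* is a pair of adjacent positions with different labels. For every $t$ we want the largest number $f(t)$ of the first $t$ items that a labelling with at most $K-1$ changes classifies correctly.

For continuous $\alpha$ we take the $\alpha$-ranks as positions. Ordering the items by increasing $\beta$ handles all prefixes, and ordering them by decreasing $\beta$ handles all suffixes. Each of the $O(1)$ remaining branches needs one more sweep. Short sequences are padded at the end. Missing values of $\alpha$, and categorical $\alpha$, only require class counters. Hence one pair $\alpha,\beta$ costs $O(m)$ steps plus $O(1)$ sweeps of size $M\in[m,2m)$.

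Following [AHM95] (see also [DGM96]), we build a complete binary tree over the positions and insert the items one at a time. Let a node $v$ cover the positions $l,\dots,r$, and let $0\le k<K$. Consider the labellings of $l-1,\dots,r$ that begin with class $c$, end with class $c'$, and have at most $k$ changes. Let $F_v[c,c',k]$ be the largest number of inserted items below $v$ that one of them classifies correctly. The impossible entries, with $c\ne c'$ and $k=0$, are omitted everywhere. At a leaf an entry is the number of items of class $c'$. At a node with children $v',v''$ we have

$$F_v[c,c',k]=\max_{c''}\ \max_{i+j=k}\big(F_{v'}[c,c'',i]+F_{v''}[c'',c',j]\big).\tag{3}$$

After $t$ insertions, $f(t)=\max_{c,c'}F_{\rm root}[c,c',K-1]$.

T2 evaluates (3) afresh after each insertion. Both of our improvements exploit that *all entries start at 0, and an insertion raises each of them by 0 or 1*.

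The first improvement processes many insertions in one step. It uses table lookup on difference strings, as in [MP80], together with the packed range counting technique that goes back to [CP10]. Let $M_v$ be the total number of items below $v$. The *history* of an entry at $v$ is the string of its $M_v$ increments, one bit each. The *direction string* of $v$ tells for each of these items which child it enters. The direction strings form the wavelet tree of the sequence of positions. For a sequence of length $M$ over $M$ symbols they can be computed, packed into words, in $O(M\sqrt{\log M})$ steps ([BGKS15, Theorem 2.2]; see also [MNV16]). The histories at the leaves take $O(M)$ steps.

Put $\ell=\lceil(\log m)/4\rceil$. We need two operations on histories.

* To obtain the history of a sum in (3), we interleave two histories as the direction string prescribes. The next $\ell$ unread bits of these three strings determine the next $\ell$ output bits, and how many bits of each history are consumed.
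* To obtain the history of the maximum of two quantities, we keep their current difference. This difference, clipped to $[-\ell,\ell]$, and the next $\ell$ bits of both histories determine the next $\ell$ output bits and the change of the difference. Clipping is harmless, since a lead of $\ell$ cannot be overtaken within $\ell$ insertions.

Tables for both operations can be prepared in $O(m)$ steps. All histories at $v$ then cost $O(K^2(1+M_v/\log m))$ steps. Since $\sum_vM_v=O(m\log m)$, a sweep takes

$$O\big(m(K^2+\sqrt{\log m})\big)\text{ steps.}\tag{4}$$

The second improvement lowers the exponent of $K$. An entry in (3) grows exactly if some pair $(i,j)$ attains the old value plus 1. We count the pairs that appear to do so after hashing, and subtract the false ones. This scheme is taken from [CDXZ22] (see also [KPS25]). In our setting the false pairs can be tracked over time, because a pair that is far from a hash collision cannot reach one soon.

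**Lemma 1** *Let $A,B$ be arrays indexed by subintervals of $\{0,\dots,\kappa-1\}$, initially zero, and let $C[k]=\max_{i+j=k}(A[i]+B[j])$. In each of $R$ rounds, some entries of one of the two arrays are raised by 1. Assume that $R$ is known in advance, $\kappa\ge2$, and $\kappa,R\le m^{O(1)}$. For any power of two $q\in[2,2\kappa]$, a randomized algorithm that never errs can output $C$ after every round, in expected total time*

$$O\!\left(R\Big(\kappa+\frac{\kappa^2\log\kappa}{q}+\frac{\kappa q\log^2\kappa}{\log m}\Big)\right).$$

**Proof:** Subscripts denote rounds. The *slack* of a pair $(i,j)$ in round $t$ is

$$s_t=C_{t-1}[i+j]+1-A_t[i]-B_t[j].$$

We have $0\le s_t\le R$ and $|s_{t+1}-s_t|\le1$. The entry $C[k]$ grows in round $t$, necessarily by 1, if and only if some pair with $i+j=k$ has slack 0.

Let $U\in[R,2R)$ be a power of 2. Choose $\theta$ uniformly from the $4U$ multiples of $1/U$ in $[4,8)$, and put $h(x)=\lfloor\theta x\rfloor\bmod q$. Call a pair *flagged* in round $t$ if

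$$h(C_{t-1}[i+j]+1)-h(A_t[i])-h(B_t[j])\equiv0\text{ or }1\pmod q.$$

Before reduction modulo $q$, the left side is an integer in $(\theta s_t-1,\theta s_t+2)$. So every pair of slack 0 is flagged, and every flagged pair satisfies $|\theta s_t-zq|<2$ for some integer $z$. If $s_t\ge1$ then $z\ge1$, because $\theta\ge4$. Define

$$\rho(s)=\min_{z\ge1}|\theta s-zq|.$$

Every *false* pair, meaning a flagged pair with positive slack, has $\rho(s_t)<2$.

We first count the flagged pairs. Multiply the polynomials $\sum_iy^{2qi+h(A_t[i])}$ and $\sum_jy^{2qj+h(B_t[j])}$. For $0\le r<2q$, the coefficient of $y^{2qk+r}$ counts the pairs with $i+j=k$ and $h(A_t[i])+h(B_t[j])=r$. The number of flagged pairs with $i+j=k$ is thus a sum of four coefficients. No coefficient exceeds $\kappa$. Substituting $y=2^{\lceil\log(\kappa+1)\rceil}$ therefore reduces the task to multiplying two integers with $N=O(1+\kappa q\log\kappa/\log m)$ digits of $\lceil\log m\rceil$ bits. The fixed-point fast Fourier transform does this in $O(N\log 2N)$ steps [Knu97, Section 4.3.3]. This accounts for the first and third terms of the bound.

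It remains to list the false pairs. We claim that for every integer $s\in[0,R]$ and every $r\ge1$,

$$\Pr[\rho(s)\le r]\le12r/q.\tag{5}$$

We may assume $r<q/2$. If $|\theta s-zq|\le r$ with $z\ge1$, then $zq/2\le8s$, so $s\geq 1$ and there are at most $16s/q$ possible $z$. Each of them admits at most $2rU/s+1\le3rU/s$ of the $4U$ values of $\theta$. This proves (5).

If $q\ge8R+2$, then $\rho(s_t)\ge2$ throughout and there are no false pairs. Otherwise $q\le10R$. Write $q=2^\Lambda$, and let $P_\Lambda$ be the list of all pairs. In round $t$ we go through $\lambda=\Lambda-1,\dots,0$. If $2^\lambda$ divides $t-1$, we rebuild a list $P_\lambda$ by selecting from $P_{\lambda+1}$ the pairs with $\rho(s_t)\le8\cdot2^\lambda$.

A rebuilt list contains *all* pairs that satisfy its condition. This is clear for $\lambda=\Lambda-1$. For smaller $\lambda$, the list $P_{\lambda+1}$ was rebuilt at most $2^\lambda$ rounds earlier, and $\rho$ moves by at most 8 per round. A pair that satisfies the condition now had $\rho\le8\cdot2^{\lambda+1}$ then, so by induction it is in $P_{\lambda+1}$. In particular $P_0$ contains all false pairs in every round. We scan it and subtract them from the counts.

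The slacks do not depend on $\theta$. By (5), one rebuilding of $P_\lambda$ takes $O(1+\kappa^22^\lambda/q)$ expected steps. It occurs $\lceil R/2^\lambda\rceil=O(R/2^\lambda)$ times, since $2^\lambda\le10R$. Summing over $\lambda$ gives $O(R+R\kappa^2\log\kappa/q)$. ∎

If $K\le\log m$, then (4) is already $O(K^{3/2}m\sqrt{\log m})$. If $K>\log m$, T2E applies Lemma 1 at each inner node $v$ to each triple $c,c',c''$ in (3). It takes $\kappa=K$ and $R=M_v$, and lets $q$ be the least power of 2 with $q\ge\sqrt{K\log m/\log K}$. Then $2\le q\le2K$, and a round costs $O((K\log K)^{3/2}/\sqrt{\log m})$ expected steps on average. A sweep consists of $O(m\log m)$ rounds and $O(Km)$ steps of initialization. We have arrived at the following improvement of Theorem 1 of [AHM95].

**Theorem 1** *For any list $L$ of $m$ items and any $2\le K\le m$, T2E outputs a tree in TREE$(2,n,p,K)$ with the least possible number of errors on $L$. Its expected number of steps is*

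$$O\big((K\log K)^{3/2}\,n^2m\sqrt{\log m}+nm\log m\big).$$

*Such a tree can also be found deterministically in $O\big((K^2+\sqrt{\log m})\,n^2m+nm\log m\big)$ steps.*

## 3 THE AGNOSTIC PAC-LEARNING ALGORITHM T2S

A learner may miss the least training error by a fraction $\varepsilon$ of the items. Subsampling cannot exploit this, since about $1/\varepsilon^2$ items are needed to estimate even one error rate. T2S instead builds, for *each* pair of attributes, its own synthetic list of $\tilde O(K/\varepsilon)$ items. The difficulty is to construct these $n^2$ lists without scanning the sample once per pair. We prove two lemmas, assemble T2S from them, and state its guarantees in Theorems 2 and 3.

The first lemma shows that sweeps become cheaper when each change may incur a small error.

**Lemma 2** *For a sweep problem of size $M\le m^{O(1)}$ one can compute, in $\tilde O(\sqrt K\,M)$ expected steps, numbers $\tilde f(t)$ with $f(t)-3K\log M\le\tilde f(t)\le f(t)$ for all $t$.*

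**Proof:** We maintain approximations $\tilde F_v$, updated from the bottom up after each insertion. Entries at leaves and entries with $k=0$ are given exactly by class counters. All other entries are implicitly 0 until they are first written. Let $\kappa<K$ be a power of 2. After every $\kappa$-th insertion below $v$ we refresh the entries with $\kappa\le k<\min(2\kappa,K)$ by

$$\tilde F_v[c,c',k]:=\kappa\cdot\max_{c''}\max_{i+j=k}\left(\Big\lfloor\frac{\tilde F_{v'}[c,c'',i]}{\kappa}\Big\rfloor+\Big\lfloor\frac{\tilde F_{v''}[c'',c',j]}{\kappa}\Big\rfloor\right).$$

By induction on the height $h$ of $v$, the entries never decrease, and at all times

$$F_v[c,c',k]-3hk\le\tilde F_v[c,c',k]\le F_v[c,c',k].\tag{6}$$

Indeed, at a refresh the children contribute an error of at most $3(h-1)k$, and rounding contributes less than $2\kappa$. The true entry grows by less than $\kappa$ before the next refresh, and it is less than $\kappa$ before the first one. Since $\kappa\le k$, (6) follows.

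From one refresh to the next, or from the start to the first refresh, a true entry of a child grows by at most $\kappa$. By (6), each rounded quotient in the formula then grows by at most $6h+1$. A refresh can therefore be carried out by $12h+2$ rounds of Lemma 1 per triple of classes, with arrays of length at most $2\kappa$ and $q=\Theta(\sqrt\kappa)$. The $\lfloor M_v/\kappa\rfloor$ refreshes take $\tilde O(\kappa^{3/2}M_v/\kappa)$ expected steps together. Nothing is set up if $M_v<\kappa$. Summing over $\kappa$ and $v$ gives the time bound, and (6) at the root gives the accuracy. ∎

The second lemma estimates the contingency tables of all pairs of attributes at once. It combines three known ideas: the count sketch [CCF04] in Pagh's product form [Pag13], the telescoping estimator of multilevel Monte Carlo [Gil08], and matrix multiplication for batches of correlations (see e.g. [Val15]). They fit together because the difference between the tables of two large samples has small Euclidean norm. Hence *the larger the sample, the smaller the sketch it needs*.

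**Lemma 3** *Fix a class $c$, and for every attribute $\alpha$ two maps $u_\alpha,v_\alpha:L\to\{0,\dots,m\}$. Let $\mu^{\alpha\beta}(u,v)$ be the fraction of items $x$ of $L$ that have class $c$, $u_\alpha(x)=u$ and $v_\beta(x)=v$. Let $m^{-O(1)}\le\eta\le1/2$. In $\tilde O(nm+\eta^{-1}\mathrm{MM}(n,1/\eta))$ steps one can compute tables $\hat\mu^{\alpha\beta}$ for all $\alpha,\beta$, each given by $\tilde O(1/\eta)$ nonzero entries, such that with probability at least $1-\delta$ every entry of every table is within $\eta$ of its true value.*

**Proof:** All samples are drawn uniformly from $L$ with replacement. First draw $\lceil\eta^{-1}\ln(2n^2/(\eta\delta))\rceil$ items, and call the cells of each table into which they fall *candidates*. In total at most $n^2/\eta$ cells have a value above $\eta$. With probability at least $1-\delta/2$ all of them are candidates. We estimate every other cell by 0.

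Let $N=2^\Lambda$ be the least power of 2 with $\eta^2N^2\ge4(3\Lambda+1)$, so that $N=\tilde O(1/\eta)$. Draw independent samples $S_0,\dots,S_\Lambda$ with $|S_\lambda|=2^\lambda N$. Consider one pair $\alpha,\beta$. Let $\mu_\lambda$ be the table of $S_\lambda$, and let $d_\lambda=\mu_\lambda-\mu_{\lambda-1}$ for $\lambda\ge1$. The entry $\mu_\lambda(w)$ at a cell $w$ has mean $\mu(w)$ and variance at most $\mu(w)/|S_\lambda|$. Hence

$$\mathbf E\|d_\lambda\|_2^2\le\frac1{|S_\lambda|}+\frac1{|S_{\lambda-1}|}=\frac3{|S_\lambda|}.$$

We sketch $d_\lambda$ in the group $G=\mathbf F_2^{\Lambda-\lambda}$, for which $|G|\cdot|S_\lambda|=N^2$. Choose uniformly random maps $g_1,g_2:\{0,\dots,m\}\to G$ and $\sigma_1,\sigma_2:\{0,\dots,m\}\to\{\pm1\}$. They are independent of each other and for different $\lambda$, and are shared by all pairs of attributes. For $w=(u,v)$ put $g(w)=g_1(u)+g_2(v)$ and $\sigma(w)=\sigma_1(u)\sigma_2(v)$. Define

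$$Z(z)=\sum_{w:\,g(w)=z}\sigma(w)d_\lambda(w),\qquad\hat d_\lambda(w)=\sigma(w)Z(g(w)).$$

For $w\ne w'$ we have $\mathbf E[\sigma(w)\sigma(w')]=0$ and $\Pr[g(w)=g(w')]=1/|G|$. Given the samples, $\hat d_\lambda(w)$ therefore has mean $d_\lambda(w)$ and variance at most $\|d_\lambda\|_2^2/|G|$. The estimator $Y(w)=\mu_0(w)+\sum_{\lambda\ge1}\hat d_\lambda(w)$ has conditional mean $\mu_\Lambda(w)$, and so

$$\mathbf E\,(Y(w)-\mu(w))^2\le\frac1{N^2}+\frac{3\Lambda}{N^2}\le\frac{\eta^2}4.$$

Thus $Y(w)$ is within $\eta$ of $\mu(w)$ with probability at least $3/4$. Taking medians over $O(\log(n/(\eta\delta)))$ independent repetitions makes all candidates accurate with probability at least $1-\delta/2$.

It remains to compute the sketches. Give the items of class $c$ in $S_\lambda$ weight $\omega_x=1$, those in $S_{\lambda-1}$ weight $\omega_x=-2$, and the other items of these two samples weight 0. The Walsh–Hadamard transform of $|S_\lambda|\cdot Z$ at $y\in G$ is

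$$\sum_x\Big[\omega_x\,\sigma_1(u_\alpha(x))\,(-1)^{y\cdot g_1(u_\alpha(x))}\Big]\cdot\Big[\sigma_2(v_\beta(x))\,(-1)^{y\cdot g_2(v_\beta(x))}\Big].$$

For fixed $y$ this is the entry $(\alpha,\beta)$ of a matrix product with inner dimension $\frac32 2^\lambda N$. We cut it into $\frac32 2^\lambda$ products with inner dimension $N$. There are $N/2^\lambda$ values of $y$, so each $\lambda$ requires $\frac32N$ such products. Writing down the matrices takes $\tilde O(m+nN^2)$ steps. The inverse transforms, the tables $\mu_0$ and the evaluation at the candidates take $\tilde O(N)$ steps per pair. Since $\mathrm{MM}(n,N)=\tilde O(\mathrm{MM}(n,1/\eta))$, the bound follows. ∎

We can now describe T2S. If $\varepsilon<1/m$ it runs T2E. Otherwise let $H=\lceil\log(m+2)\rceil$ and $\eta=c_0\varepsilon/(KH^2)$, where $c_0>0$ is a sufficiently small constant depending on $p$ and $b$.

As is usual for range counting with sketches [CM05], we work with the dyadic subintervals of $[0,2^H)$ of lengths $1,2,\dots,2^{H-1}$. T2S applies Lemma 3 to each class and each of the $H^2$ pairs of lengths, with failure probability $\delta/(pH^2)$. The maps send an item to the index of the dyadic interval that contains its rank. Assume from now on that all estimates are accurate, and fix $\alpha,\beta$.

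For a rectangle $Q$ of ranks let $\mu_c(Q)$ be the fraction of $L$ that has class $c$ and lies in $Q$. For dyadic $Q$ put $z_c(Q)=\max(0,\lfloor\hat\mu_c(Q)/\eta\rfloor-1)$. Then

$$\mu_c(Q)-3\eta\le\eta z_c(Q)\le\mu_c(Q),\qquad\sum_{c,Q}z_c(Q)\le H^2/\eta.\tag{7}$$

We turn these numbers into a list of *signed* items. Call a dyadic interval $I$ *left* if it is the left half of its parent, and write $[s_I,e_I)$ for the right half. For $0\le x<2^H$, the interval $[0,x)$ is the disjoint union of the at most $H$ left intervals $I$ with $x\in[s_I,e_I)$. The indicator of this condition equals $[s_I-1<x]-[e_I-1<x]$. For every class $c$ and all left intervals $I,I'$ we accordingly create $z_c(I\times I')$ items of class $c$ at each of four points:

* positive items at $(s_I-1,s_{I'}-1)$ and $(e_I-1,e_{I'}-1)$;
* negative items at $(s_I-1,e_{I'}-1)$ and $(e_I-1,s_{I'}-1)$.

The signed number of class-$c$ items in $[0,x)\times[0,y)$ is then the sum of $z_c(Q)$ over the at most $H^2$ dyadic rectangles that make up this quadrant. By (7) and inclusion–exclusion, $\eta$ times the signed number of class-$c$ items in *any* rectangle of ranks is within $12H^2\eta$ of $\mu_c$ of that rectangle. Items beyond the largest rank of $\alpha$ or $\beta$ lie in no such rectangle and are discarded.

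A node querying $\alpha$ below a branch $J$ has at most $K+b$ leaves, and each leaf counts one class in one rectangle. Let $V^*$ be defined like $V$, but for the signed list. Then

$$|\eta V^*(\alpha,\beta,J)-V(\alpha,\beta,J)/m|\le12(K+b)H^2\eta.$$

Next we replace each negative item by $p-1$ ordinary items at the same point, one for each other class. Whatever label the point receives, this raises the count by exactly 1. It thus raises $V^*(\alpha,\beta,J)$ by the number of negative items in $J$, which we subtract afterwards.

The new list has $O(H^2/\eta)$ items. We renumber the ranks that it occupies and apply the reduction of Section 2, solving the sweeps by Lemma 2. This takes $\tilde O(\sqrt K/\eta)=\tilde O(K^{3/2}/\varepsilon)$ expected steps per pair. It determines all $V(\alpha,\beta,J)/m$ up to an error $O(K\eta(H^2+\log(1/\eta)))$. For small enough $c_0$ this is at most $\varepsilon/(2b+6)$.

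As a function of the root threshold, each estimate is a step function with $\tilde O(1/\eta)$ steps. For fixed $\beta$ we obtain the maxima over $\alpha$ in $\tilde O(m+n/\eta)$ steps, by scanning the thresholds and keeping the $n$ current values in a search tree. T2S picks the root query and the attributes that maximize the estimate of (2). It then optimizes the chosen level-2 nodes exactly on $L$, in $O(Km)$ steps. A root has fewer than $b+3$ branches, so every such choice is evaluated with error at most $\varepsilon m/2$. This establishes the next result.

**Theorem 2** *Given a list $L$ of $m$ items and $\varepsilon,\delta\in(0,1)$, T2S outputs with probability at least $1-\delta$ a tree in TREE$(2,n,p,K)$ whose number of errors on $L$ exceeds the minimum by at most $\varepsilon m$. Its expected number of steps is*

$$\tilde O\!\left((n+K)m+\frac{K^{3/2}n^2}{\varepsilon}+\frac K\varepsilon\,\mathrm{MM}\Big(n,\frac K\varepsilon\Big)\right).$$

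**Theorem 3** *TREE$(2,n,p,K)$ is agnostically PAC-learnable from $\tilde O(K/\varepsilon^2)$ items in expected time*

$$\tilde O\!\left(\frac{K^{3/2}n^2}{\varepsilon}+\frac K\varepsilon\,\mathrm{MM}\Big(n,\frac K\varepsilon\Big)\right).$$

*For constant $\delta$ and $K/\varepsilon=O(n^{0.32})$ this is $K^{3/2}n^{2+o(1)}/\varepsilon$. For constant $K$ and all $n,\varepsilon$ it is $\tilde O\big(n^2\varepsilon^{-2}/\min(n,1/\varepsilon)^{0.62}\big)$.*

**Proof:** A tree involves $O(1)$ attributes and $O(K)$ thresholds and leaves. The class therefore induces at most $n^{O(1)}(pm)^{O(K)}$ error patterns on $m$ items. By the Vapnik–Chervonenkis inequality [VC71], a sample of some size $m=\tilde O(K/\varepsilon^2)$ estimates all errors $Err_D[T]$ to within $\varepsilon/3$ with probability at least $1-\delta/2$. Apply Theorem 2 to this sample with $\varepsilon/3$ and $\delta/2$. The term $(n+K)m$ is absorbed because $\mathrm{MM}(n,K/\varepsilon)\ge nK/\varepsilon$. The special cases follow from (1). ∎

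## 4 LOWER BOUNDS FOR DECISION TREES OF DEPTH 2

In this section we show that little room is left for further improvement. We assume the Strong Exponential Time Hypothesis (SETH) [IP01] in its randomized form: for every $\gamma>0$ there is a $k$ such that no bounded-error algorithm decides satisfiability of $k$-CNF formulas with $v$ variables in $O(2^{(1-\gamma)v})$ steps.

Consider a $k$-CNF formula with $v$ variables and $N=v^{O(1)}$ clauses. As in [Wil05] we split the variables into groups, here four of sizes $v_1,\dots,v_4$. For an assignment $a$ to a group, put $a_j=1$ if $a$ does *not* satisfy clause $j$, and $a_j=0$ otherwise. Assignments $a,d,w,e$ to the four groups satisfy the formula if and only if $a_jd_jw_je_j=0$ for all $j$. We build a list on which an optimal tree selects $d$ by its root attribute, $w$ by its root threshold, $a$ by an attribute on level 2, and $e$ by the intervals of that attribute.

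We first encode the choice of $e$ as a subset sum. This uses Behrend's construction [Beh46] in the manner of [ABHS22]. Let $r=\lceil\sqrt v\rceil$ and $Q=2^{\lceil v_4/r\rceil}$. Represent the assignments $e$ by distinct vectors $x(e)\in\{0,\dots,Q-1\}^r$, and put

$$\varphi(e)=\sum_{i=1}^rx_i(e)(NQ)^{i-1}+\|x(e)\|^2(NQ)^r,\qquad U=NrQ^2(NQ)^r.$$

Then $0\le\varphi(e)<U/N$ and $U=2^{v_4+o(v)}$. Suppose that $\sum_{j=1}^N\varphi(e^j)=N\varphi(e^0)$. No carries occur in the lowest $r$ digits to base $NQ$. Hence $\sum_jx(e^j)=Nx(e^0)$ and $\sum_j\|x(e^j)\|^2=N\|x(e^0)\|^2$. It follows that $\sum_j\|x(e^j)-x(e^0)\|^2=0$, so all $e^j$ equal $e^0$.

Put $W=3NU$ and $\Sigma=(N+1)(W+U)$. With $e$ ranging over all assignments to the fourth group, define

$$Z_0=\Big\{W+U-N\varphi(e)+U\sum_je_j\Big\},\qquad Z_j=\{W+\varphi(e)+U(1-e_j)\}\quad(1\le j\le N).$$

Select at most one number from each of these sets. *The sum is $\Sigma$ if and only if every set contributes a number and all these numbers come from the same $e$.* The "if" part is immediate. If a set is skipped, the sum is at most $NW+(3N+1)U<\Sigma$. If none is skipped and the sum is $\Sigma$, then $\sum_j\varphi(e^j)\equiv N\varphi(e^0)\pmod U$. Both sides lie in $[0,U)$, so they are equal and the $e^j$ coincide.

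We now let a labelling with three classes make this selection. The positions are $0,\dots,R$. They contain $N+1$ *blocks*, numbered $0,\dots,N$, each consisting of $W+(N+2)U$ consecutive positions. One non-block position precedes each block, and one or two follow the last block so that $R$ is odd. Let $y_u=3$ for even $u$ and $y_u=2$ for odd $u$. Let $l_j$ be the last position of block $j$. Define $\psi(l_j)=0$, $\psi(l_j-z-1)=2$ for $z\in Z_j$, and $\psi=1$ elsewhere.

The *static items* are as follows. Every position $u\ge1$ holds 5 items of class $y_u$. Every block position $u$ holds in addition $3+\psi(u-1)-\psi(u)$ items of class 1. We put $K=R-\Sigma+1$, so that both $R$ and $K$ are $2^{v_4+o(v)}$. A labelling $c_0,\dots,c_R$ is *admissible* if $c_0=y_0$, $c_R=2$, and it has at most $K-1$ changes. Finally, put $\pi_j^0=l_j$ and $\pi_j^1=l_j-W-U$ for $1\le j\le N$.

**Lemma 4** *The admissible labellings with the fewest errors on the static items correspond to the assignments $e$. In the labelling for $e$, position $\pi_j^0$ has label 1, and $\pi_j^1$ has label 1 if and only if $e_j=0$.*

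**Proof:** Give each position $u\ge1$ the score

$$(\text{number of correctly labelled items at }u)-3-2\,[c_u\ne c_{u-1}].$$

Call $u$ *bad* unless $c_u=y_u$, or $c_u=1$ and $u$ lies in a block. A bad position scores at most $-3$. The other positions fall into *pieces*: single positions with $c_u=y_u$, and maximal runs $u+1,\dots,u'$ of block positions labelled 1.

If a piece begins with a change, its total score is 0 in the first case and $\psi(u)-\psi(u')-2\le0$ in the second. Otherwise its score is larger by 2, and the position just before it is bad. A bad position precedes at most one piece. Hence the total score is at most 0. It equals 0 exactly if no position is bad and every run has the form $l_j-z,\dots,l_j$ with $z\in Z_j$. Such a labelling selects at most one $z$ from each $Z_j$, and has $R-\sum z$ changes.

The number of correctly labelled items is the total score plus $3R$ plus twice the number of changes. For an admissible labelling it is therefore at most $3R+2(K-1)$, with equality exactly for the selections with sum $\Sigma$. These correspond to the assignments $e$. The run in block $j$ contains $\pi_j^0$. It contains $\pi_j^1$ exactly if $z\ge W+U$, that is, if $e_j=0$. ∎

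For $p=2$ and any fixed $K\ge2$ there is a trivial substitute. Let $v_4=0$, so that the only $e$ has $e_j=1$ for all $j$. Take $R=1$, $y_0=1$, $\pi_j^0=0$, $\pi_j^1=1$, and no static items. Lemma 4 holds for this choice too, and we treat $p=2$ and $p=3$ together. Let $E_0$ be the least number of errors in Lemma 4.

Let $w^1,\dots,w^S$ be the assignments to the third group. The list $L$ has a continuous attribute $\alpha_a$ for every assignment $a$ to the first group, one attribute $\beta_d$ for every assignment $d$ to the second, and one further attribute $\zeta$. Its items are the following, for $1\le i\le S$ and $1\le j\le N$.

| item | class | $\alpha_a$ | $\beta_d$ | $\zeta$ |
|---|---|---|---|---|
| anchor 1 | $y_0$ | $0$ | $0$ | 1 |
| anchor 2 | 2 | $R$ | $0$ | 1 |
| anchor 3 | 2 | $0$ | $2S+1$ | 1 |
| anchor 4 | 1 | $0$ | $2S+1$ | 0 |
| static item | as above | its position | $0$ | 0 |
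| test item $(i,j)$ | 1 | $\pi_j^{a_j}$ | $2i-d_jw^i_j$ | 0 |
| its $p-1$ companions | $2,\dots,p$ | $\pi_j^{a_j}$ | $2i$ | 0 |
| first item of pair $i$ | 2 | $R$ | $2i-1$ | 0 |
| second item of pair $i$ | 1 | $R$ | $2i$ | 0 |

The multiplicity of each anchor is one more than the number of all non-anchor items.

Consider a tree that is correct on all anchors. Anchors 1 and 2 differ only in the attributes $\alpha_a$, anchors 1 and 3 only in the $\beta_d$, and anchors 3 and 4 only in $\zeta$. In each case the classes differ. So the path of anchor 1 queries some $\alpha_a$ and some $\beta_d$, while the path of anchor 3 queries some $\beta_d$ and $\zeta$. The common root must therefore query some $\beta_d$, and send the values up to some $t\in\{0,\dots,2S\}$ to the left. The left child applies an admissible labelling to some $\alpha_a$. The right child queries $\zeta$, and predicts 1 for $\zeta=0$ and 2 for $\zeta=1$. Conversely, every tree of this form is correct on the anchors. Hence every optimal tree has this form.

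We count the errors of such a tree.

* The static items go left and cause at least $E_0$ errors.
* Pair $i$ causes one error, unless $t=2i-1$, when it causes none.
* A test item and its companions cause $p-1$ errors if they go to the same side. They are separated exactly if $t=2i-1$ and $d_jw^i_j=1$. Then all companions are misclassified, and the test item adds an error unless $\pi_j^{a_j}$ has label 1.

So there are at least $E_0+(p-1)NS+S-1$ errors. By Lemma 4 this number is attained if and only if there are $a,d,i,e$ with $a_jd_jw_j^ie_j=0$ for all $j$, that is, if and only if the formula is satisfiable.

**Theorem 4** *Assume SETH, and fix $\gamma,\nu>0$ and $\xi\in[0,1]$. In each of the two cases*

*(a) $p=2$ and $K\ge2$ is fixed,*

*(b) $p=3$ and $K=m^{\xi+o(1)}$,*

*there is a family of lists with $n=m^{\nu+o(1)}$ on which no bounded-error algorithm finds an optimal tree in TREE$(2,n,p,K)$ in $O((Kn^2m)^{1-\gamma})$ expected steps. With $1/\varepsilon$ in place of $m$, the same holds for agnostic PAC-learning algorithms that output a tree from this class.*

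**Proof:** Put $\xi=0$ in case (a). Choose $v_1:v_2:v_3:v_4=\nu:\nu:1:\xi$, up to rounding. Then $n=\Theta(2^{v_1})$, $m=\Theta(R+NS)=2^{v_3+o(v)}$ and $K=2^{v_4+o(v)}$. The parameters are thus related as claimed, and $Kn^2m=2^{v+o(v)}$. Building $L$ and counting the errors of a given tree take $2^{v_1+v_3+o(v)}$ steps.

An algorithm with the stated time bound would therefore decide satisfiability in $O(2^{(1-\gamma')v})$ expected steps, for some $\gamma'>0$ that does not depend on $k$. Truncation and repetition make this a worst-case bound. For large enough $k$ this contradicts SETH.

A learning algorithm is run on the uniform distribution over $L$, with $\varepsilon=1/(2m)$ and $\delta=1/4$. Its examples are supplied as pointers into $L$. All errors are multiples of $1/m$, so a successful run returns an optimal tree. ∎

The theorem extends to larger $p$, since a class that does not occur in $L$ is never a useful label. For $\nu\ge7$ its instances lie in the range $K/\varepsilon\le n^{0.32}$ of Theorem 3.

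## 5 CONCLUSION

We have lowered the factors $K^2$ and $\log m$ in the running time of T2 to $(K\log K)^{3/2}$ and $\sqrt{\log m}$, apart from sorting, while keeping the hypothesis class and exact optimality. For agnostic PAC-learning with many attributes we have lowered the dependence on the accuracy from $1/\varepsilon^2$ to $1/\varepsilon$. Under SETH this determines, for constant $K$, the exponents of exact optimization, and those of learning in the range $1/\varepsilon\le n^{0.32}$.

For growing $K$ and at least three classes a factor of about $\sqrt K$ separates our upper and lower bounds, and we have not been able to close this gap. Our results are asymptotic, and the gain of T2S in $\varepsilon$ depends on fast matrix multiplication. We have not evaluated either algorithm on real datasets.
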